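# Inverse optimization for the exact recovery of constraint parameters from a single solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimization models for constraint parameters return one of many parameter values that make an observed solution optimal. We ask whether the solution determines the true values when the data have finitely many digits. In the sense of smoothed analysis, it does. Take a linear optimization problem with any sparsity pattern, perturb its nonzero coefficients and right-hand side slightly, and round them to polynomially many digits. With high probability, any one vertex and the right-hand side then determine which constraints are active and all of their coefficients, and these can be computed in polynomial time. When every entry is perturbed, we obtain better bounds and determine to leading order how accurately the solution must be observed. We extend the results to the parameters of interval and cardinality constrained uncertainty sets.

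*Keywords:* linear programming, inverse optimization, robust optimization, identifiability, lattice reduction

## 1. Introduction

Inverse optimization (IO) infers the parameters of a forward problem from its solutions (Ahuja and Orlin, 2001). Chan and Kaw (2020) study the case in which one solution and the right-hand side are given, and the constraint matrix or an uncertainty set is unknown. An active constraint supplies one equation for $n$ unknown coefficients. Their models therefore choose among a continuum of explanations, using either the duality gap or the distance to a prior estimate.

Subsequent work has turned to more data. Ghobadi and Mahmoudzadeh (2021) point out that the single-observation problem has many uninformative solutions, and use several feasible points. Tan et al. (2020) and Ren et al. (2025) fit feasible regions to samples of decisions. Earlier, Birge et al. (2017) recovered market structure with the help of dual information. To our knowledge, no existing result recovers the true rows of a general constraint matrix from one primal solution.

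In this paper, we show that one solution is enough when the data lie on a sufficiently fine grid and carry a little noise. The reason is that each coordinate of a vertex has about $n$ times as many digits as an entry of the data. Our method needs no cost vector, dual solution or prior estimate. It succeeds at all vertices simultaneously, so the cost vector may be chosen adversarially. It also applies to robust problems with interval uncertainty (Ben-Tal and Nemirovski, 2000) and cardinality constrained uncertainty (Bertsimas and Sim, 2004).

The algorithmic tool is the lattice method of Lagarias and Odlyzko (1985) and Frieze (1986). The closest result is that of Gamarnik and Zadik (2018), who use this method to recover a rational regression vector from one measurement. Their measurement vector has independent coordinates and is independent of the unknown. Ours is the observed solution, which is a function of the unknown matrix. Our main task is to show that it satisfies no spurious integer relation.

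This task is related to the question of which sign vectors lie in the span of random sign vectors (Odlyzko, 1988; Kahn et al., 1995; Irmatov, 2024). It is also related to the singularity of random integer matrices (Karingula and Lovett, 2021). Those papers treat dense matrices with identically distributed entries, and exact relations. We allow arbitrary centers, arbitrary sparsity patterns and inexact observations. Our proofs borrow the treatment of large primes from Ekedahl (1991) and Nguyen and Wood (2022), and the least common denominator from Rudelson and Vershynin (2008).

### 1.1. Motivating applications

In an electricity market, participants observe the outcome of a clearing problem whose network coefficients they do not know (Birge et al., 2017). Whether one outcome determines those coefficients matters to a participant who wants to learn them. It also matters to an operator deciding how many digits to publish.

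Similarly, an analyst who holds a robustly optimized plan and its nominal model may want to know which constraints were binding and how much protection they received. Our results describe, in an idealized setting, when the plan contains this information.

### 1.2. Organization of paper and overview of main results

Sections 2, 3 and 4 treat the nominal, interval and cardinality constrained problems, and each ends with a numerical example. The two main lemmas are proved in Appendix A. Table 1 summarizes the results.

| Forward problem | Perturbed entries | Unknown | Sufficient bits per entry | Guarantee |
|---|---|---|---|---|
| Nominal | $b$ and nonzeros of $A$ | all of $A$ | $O(n^3\log^2 m)$ | polynomial time |
| Nominal | all | all of $A$ | $O(n^2+n\log m)$ | polynomial time |
| Nominal | all | $\sqrt n$ entries per row | $O(\log m)$ | polynomial time |
| Nominal | all | $0.99n$ entries per row | $O(\log m)$ | uniqueness |
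| Interval | $b$ and nonzeros of $A$ | half-widths | $O(n^3\log^2 m)$ | polynomial time |
| Cardinality constrained | $b$ and nonzeros of $A$ | half-widths and budgets | $O(n^3\log^2 m)$ | polynomial time, at untied vertices |

**Table 1.** Recovery, without a prior, of the parameters that enter the active constraints at one vertex. There are $n$ variables and $m\ge\max\{n,2\}$ constraints. The relative noise level and the failure probability are inverse polynomial in $m$.

### 1.3. Notation

Let $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$ and $d=n+1$. The $i$-th row of $A$ is $a_i$, and $r_i=(a_i,b_i)$. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural. For an observed solution $\hat x$, let
$$y=\frac{(\hat x,-1)}{\|(\hat x,-1)\|},$$
so constraint $i$ is active exactly when $r_i^\top y=0$. A *basis* is a set $B$ of $n$ rows for which $A_B$ is nonsingular, and its *basic solution* is $A_B^{-1}b_B$. Every vertex is a basic solution.

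## 2. Nominal linear optimization

The forward problem in this section is
$$\operatorname*{minimize}_x\ \ c^\top x\qquad\text{subject to}\quad a_i^\top x\ge b_i,\quad \forall i\in I.\tag{1}$$
Data with finitely many digits can be scaled to integers. Some genericity is also needed, since $\hat x=(1,\dots,1)$ reveals only the sum of each active row. We use a rounded form of the model of Spielman and Teng (2004).

**Assumption 1.** Let $N\ge2$ be an integer, $\sigma\in(0,1]$ and $W=\sigma N$. Each entry of $(A,b)$ is either a fixed integer or *perturbed*. A perturbed entry is the integer nearest to $\mu+WZ$, where $\mu$ is an arbitrary center for that entry and the variables $Z$ are independent standard normals. Every entry of $b$ is perturbed.

The data are *in range* if all entries have magnitude at most $N$. For $\delta\in(0,1)$, a statement holds *with confidence* $1-\delta$ if the probability that the data are in range and the statement fails is at most $\delta$.

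Being in range is a matter of scaling. If the centers and fixed entries have magnitude at most $N/2$ and $\sigma^{-2}\ge 8\log(2md/\delta)$, the Gaussian tail bound shows that the data are in range with probability at least $1-\delta$.

**Assumption 2.** Each row $r_i$ has a set $J_i\subseteq\{1,\dots,d\}$ of at most $k$ unknown positions, fixed before the perturbation, where $1\le k\le d$. The analyst is given:

- an integer prior $\hat r_i$ that agrees with $r_i$ outside $J_i$ and satisfies $\|\hat r_i-r_i\|_\infty\le R$, for an integer $1\le R\le N$;
- a rational vector $\tilde y$ with $\|\tilde y-y\|\le\tau$, for a rational $\tau>0$.

The prior and the observation error may depend on the data in any way. The map $\hat x\mapsto y$ is 1-Lipschitz, so it suffices to observe $\hat x$ to within $\tau/2$. Having no prior corresponds to $R=N$, with zeros in the unknown positions. The setting of Chan and Kaw, in which $b$ is known and $A$ is not, is $J_i=J$.

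### 2.1. Inverse optimization models

For each $i\in I$, our exact recovery model asks for an integer row that is nearly active:
$$
\begin{aligned}
\text{NLO-ER:}\qquad\text{find}\quad & r\in\mathbb Z^d\\
\text{subject to}\quad & r_j=\hat r_{ij},\quad\forall j\notin J_i,\\
&\|r-\hat r_i\|_\infty\le R,\\
&|r^\top\tilde y|\le dN\tau .
\end{aligned}\tag{2}
$$
We call the model *exact at* $\hat x$ if its only solution is $r_i$ for each active $i$, and it is infeasible for each inactive $i$. Inactive rows cannot in general be recovered, because any other row with positive surplus explains the observation equally well.

For an integer $g\ge1$, we call $\hat x$ *$g$-separating* if, for every $i\in I$ and every integer vector $w$ supported on $J_i$ with $\|w\|_\infty\le 2gR$,
$$|(r_i+w)^\top y|\le 4gdN\tau\quad\Longrightarrow\quad w=0\text{ and constraint }i\text{ is active}.\tag{3}$$

We will use the algorithm of Babai (1986), which builds on Lenstra et al. (1982). Given a rational basis of a lattice of rank $k$ and a rational target, it finds in polynomial time a lattice point whose distance to the target is at most $2^{k/2}$ times the minimum.

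**Proposition 1.** *If the data are in range and $\hat x$ is $g$-separating, then NLO-ER is exact at $\hat x$. If this holds with $g=2^k$, then NLO-ER can be solved in polynomial time.*

**Proof.** Call $r$ a *candidate* for row $i$ if it satisfies (2) with the right-hand sides of both inequalities multiplied by $g$. A candidate has $\|r-r_i\|_\infty\le2gR$ and $\|r\|\le 3gdN$. Hence
$$|r^\top y|\le |r^\top\tilde y|+\|r\|\tau\le4gdN\tau .$$
By (3), $r=r_i$ and constraint $i$ is active. Conversely, an active $r_i$ satisfies (2). This proves exactness.

Now let $\theta=R/(dN\tau)$. Apply Babai's algorithm to the lattice of points $(w,\theta w^\top\tilde y)$, where $w$ is an integer vector supported on $J_i$, with target $(0,-\theta\hat r_i^\top\tilde y)$. If $i$ is active, then $w=r_i-\hat r_i$ gives distance at most $R\sqrt{k+1}$. The algorithm then returns a $w$ giving distance at most $2^{k/2}R\sqrt{k+1}\le 2^kR$, so $\hat r_i+w$ is a candidate. It therefore suffices to return $\hat r_i+w$ if it is a candidate, and to report infeasibility otherwise. ∎

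It remains to show that vertices are separating. We first show that an integer relation satisfied by a basic solution must lie in a sparse lattice that does not depend on $b$.

Call a positive integer *$T$-smooth* if it has no prime factor above $T$. For a nonsingular integer matrix $A'$, let $L$ be the lattice generated by its rows. Let $\Lambda$ be the lattice of those $v\in\mathbb Z^n$ whose order in $\mathbb Z^n/L$ is $T$-smooth.

**Lemma 1.** *Let $A'$ be an $n\times n$ matrix with perturbed diagonal entries and fixed integers elsewhere, and let $b'$ have $n$ perturbed entries. Let $T\ge60$ be an integer and $G=\exp(7\log^2T)$, and suppose $W\ge nTG/\sigma$. With confidence $1-13n^2/T$:*

*(a) $A'$ is nonsingular and $[\mathbb Z^n:\Lambda]\ge (W/(TG))^n$;*

*(b) every $v\in\mathbb Z^n$ with $v^\top (A')^{-1}b'\in\mathbb Z$ lies in $\Lambda$.*

A set $B$ of $n$ rows is *matched* if $A_B$ has $n$ perturbed entries in distinct rows and columns. If all fixed entries of $A$ are zero, then every basis is matched, because its determinant has a nonzero term.

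In the next two theorems, $\mathcal B$ is a nonempty family of $n$-subsets of $I$, fixed before the perturbation, and $U$ is any number with $U\ge m|\mathcal B|/\delta$. The choice $U=m^{n+1}/\delta$ covers all vertices.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $J_i\subseteq J$ for all $i$, and*
$$\log N\ge Cn\big(\log^2(2nU)+\log(g/\sigma)\big),\qquad 1/\tau\ge4g(dN)^{d}.\tag{4}$$
*Then, with confidence $1-\delta$, the basic solution of every matched basis in $\mathcal B$ is $g$-separating.*

**Remark 1.** Take $J_i=J$, $R=N$ and $g=2^n$. Theorem 1 and Proposition 1 then recover all active rows in polynomial time from $b$ and one vertex. The analyst need not know the sparsity pattern. Only $n$ entries of the basis matrix have to be random, and the other $n^2-n$ may be arbitrary.

**Proof.** Let $T=\lceil60n^2U\rceil$, and let $G$ be as in Lemma 1. For large enough $C$, condition (4) gives
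$$W\ge T\,(7gnTG/\sigma)^n .$$
Fix a matched $B\in\mathcal B$. Order its rows so that the diagonal of $A_B$ is perturbed, and condition on the off-diagonal entries. Lemma 1 applies to $(A_B,b_B)$.

Suppose $A_B$ is in range and satisfies (a), and let $V=\{v\in\Lambda:\|v\|_\infty\le3gN\}$. Center a copy of the half-open parallelepiped spanned by the rows of $A_B$ at each point of $V$. Copies from the same coset of $L$ are disjoint. Each has volume $|\det A_B|$, and all lie in a cube of side $6gN+nN\le 7gnN$. Since $\Lambda$ consists of $|\det A_B|/[\mathbb Z^n:\Lambda]$ cosets,
$$|V|\le\frac{(7gnN)^n}{[\mathbb Z^n:\Lambda]}\le(7gnTG/\sigma)^n\le W/T .$$

The set $V$ depends only on $A_B$. Condition on $A_B$, and let $\hat x=A_B^{-1}b_B$. A perturbed entry takes any given value with probability at most $1/W$. For nonzero $v\in V$, the quantity $v^\top\hat x$ is a nonzero linear form in $b_B$, so it vanishes with probability at most $1/W$. Likewise, for $v\in V$ and $i\notin B$, we have $v^\top\hat x=b_i$ with probability at most $1/W$. These coincidences have total probability at most $m|V|/W\le m/T$.

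Assume that the data are in range, that (a) and (b) hold, and that no coincidence occurs. We verify (3). The vector $y$ is proportional to the integer vector of signed maximal minors of $(A_B,b_B)$. That vector has norm at most $(\sqrt d\,N)^n$, by the Cauchy–Binet formula and Hadamard's inequality. Hence every integer $r$ satisfies either $r^\top y=0$ or
$$|r^\top y|>(dN)^{-n}\ge4gdN\tau .$$
The premise of (3) therefore gives $(a_i+w)^\top\hat x=b_i$, where we regard $w$ as a vector in $\mathbb Z^n$.

If $i\notin B$, then $a_i+w\in V$ by (b), which is a coincidence. So $i\in B$ and $w^\top\hat x=0$. Then $w\in V$ by (b), and so $w=0$.

The failure probability for $B$ is at most $(13n^2+m)/T\le\delta/|\mathcal B|$. Summing over $\mathcal B$ completes the proof. ∎

The proof shows the role of the right-hand side. The solution $\hat x$ confines the active rows to a list of lattice vectors. The list is much shorter than the range of $b_i$, so the known value $b_i$ singles out row $i$.

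Some information of this kind is necessary. If nothing is known about two active rows, we may replace $r_1$ by $r_1-r_2$. The solution $\hat x$ then remains optimal for the same cost vector, because
$$\pi_1a_1+\pi_2a_2=\pi_1(a_1-a_2)+(\pi_1+\pi_2)a_2 .$$

#### 2.1.1. Reducing the precision

When every entry is perturbed, we can reduce the precision of both the data and the observation. Let
$$K=1440\,d^3\sigma^{-2}\log(2N).$$

**Lemma 2.** *Let $M$ be an $n\times d$ matrix of perturbed entries, $V\subset\mathbb R^d\setminus\{0\}$ a fixed finite set, and $t\ge0$. Consider the event that $M$ is in range, has rank $n$, and has a unit kernel vector $y$ with $|v^\top y|\le t$ for some $v\in V$. Its probability is at most*
$$Kt\sum_{v\in V}\frac1{\|v\|}+\sqrt{|V|\,(K/N)^{n+1}} .$$

The exponent $n+1$ cannot be increased, since the nonzero integer vectors in $[-N,N]^{d}$ include the rows of $M$. This exponent is what allows $n$ unknowns per row. A union bound over individual vectors would not suffice: the event $b=0$ alone can have probability of order $W^{-n}$, and there are more than $N^n$ alternatives to exclude.

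**Theorem 2.** *Suppose that every entry of $(A,b)$ is perturbed. Let $q=4gR+1$, and suppose that*
$$(N/K)^{n+1}\ge16U^2q^k,\qquad 1/\tau\ge24\,gdKUN\,q^{k-1}\log q.\tag{5}$$
*Then, with confidence $1-\delta$, the basic solution of every basis in $\mathcal B$ is $g$-separating.*

**Remark 2.** Let $m\ge\max\{n,2\}$, let $\sigma$ and $\delta$ be inverse polynomial in $m$, and let $\mathcal B$ contain all $n$-subsets. The first condition in (5) then holds once
$$(n+1)\log N\ge k\log(gR)+O(n\log m+n\log\log N).$$
Taking $R=N$ with $g=2^k$ or $g=1$ gives rows two to four of Table 1. Taking $k=n+1$ and $g=1$ shows that a prior of relative accuracy $(m\log N)^{-O(1)}$ determines the active rows even when $b$ is unknown.

**Proof.** Enlarging the sets $J_i$ only strengthens (3), so assume $|J_i|=k$. Let $t=4gdN\tau$ and $X=q^k(K/N)^d$. By (5), $\sqrt X\le1/(4U)$.

Fix $B\in\mathcal B$ and $i\in I$, and let $w$ range over the $q^k$ vectors in (3). If $i\in B$, let $V$ consist of the nonzero $w$. If $i\notin B$, condition on $r_i$ and let $V$ consist of the vectors $r_i+w$. In the second case, $0\in V$ with probability at most $q^kW^{-d}\le X\le\sqrt X$, and we count this as a failure. Otherwise, a failure of (3) for row $i$ means that $|v^\top y|\le t$ for some $v\in V$.

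The set $V$ lies in $q^{k-1}$ runs of $q$ consecutive integer points, each parallel to one coordinate axis $j$. Since $\|v\|\ge\max\{1,|v_j|\}$,
$$\sum_{v\in V}\frac1{\|v\|}\le q^{k-1}\big(3+2\log(2gR)\big)\le3q^{k-1}\log q .$$
Apply Lemma 2 to $M=(A_B,b_B)$. By (5), the pair $(B,i)$ fails with probability at most
$$3Ktq^{k-1}\log q+2\sqrt X\le \frac1{2U}+\frac1{2U}.$$
There are $m|\mathcal B|\le\delta U$ such pairs. ∎

Suppose there is no prior and $k\le n$, and let $N$ grow with $m,n,\sigma,\delta$ fixed. Theorem 2 then gives polynomial-time recovery with $\log(1/\tau)=k\log N+O(\log\log N)$. No method can improve the leading term.

**Proposition 2.** *Let $m=n$, let all entries be perturbed, and let $|J_i|=k$ for all $i$. For $\tau\le1$ there is a rounding rule $y\mapsto\tilde y$, with error at most $\tau$, such that any estimator given $\tilde y$, the centers and the known entries recovers all rows with probability at most*
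$$2d\left(\frac{3\sqrt n}{\tau W^k}\right)^n .$$
*Here a singular $A$ counts as a failure. In particular, success with probability $1/2$ requires $\log(1/\tau)\ge k\log(\sigma N)-O(\log 2n)$.*

**Proof.** Partition each of the $2d$ facets of $[-1,1]^d$ into $\lceil2\sqrt n/\tau\rceil^n$ cubes of diameter at most $\tau$. Radial projection from these facets to the unit sphere is 1-Lipschitz. The image of each cube therefore lies within $\tau$ of one rational vector, which we report.

There are at most $2d(3\sqrt n/\tau)^n$ reports. Condition on the known entries and on the estimator's randomness. Each report yields one guess for the $nk$ unknown entries, and each guess equals the truth with probability at most $W^{-nk}$. ∎

### 2.2. Numerical example

Our examples use exact observations and are much smaller than the theorems require.

**Example 1 (NLO-ER).** Let $N=R=100$, $b=(-59,-62,-97)$ and $\hat x=(-373/51,\ 1094/51)$, with all of $A$ unknown. Row $i$ is active if and only if
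$$-373a_{i1}+1094a_{i2}=51b_i .$$
Up to multiples of $(1094,373)$, the integer solutions for the three rows are $(11,1)$, $(-452,-157)$ and $(-19,-11)$. Row 2 has no solution in range, so it is inactive. Since $\hat x$ is a vertex, rows 1 and 3 are active, with $a_1=(11,1)$ and $a_3=(-19,-11)$.

For comparison, give the model NLO-SD of Chan and Kaw the nearby prior rows $(10,0)$, $(0,10)$ and $(-20,-10)$, with the Euclidean norm and unit weights. It returns $a_1\approx(9.80,0.59)$ and leaves row 3 inactive.

## 3. Robust linear optimization with interval uncertainty

Now let $J_i\subseteq J$, with $|J_i|\le k$, index the uncertain coefficients in row $i$, and let $\alpha_{ij}$ be their half-widths. The forward problem is
$$\operatorname*{minimize}_x\ \ c^\top x\qquad\text{subject to}\quad a_i^\top x-\sum_{j\in J_i}\alpha_{ij}|x_j|\ge b_i,\quad\forall i\in I.\tag{6}$$
The nominal data $(A,b)$ are known and $\alpha$ is not. We set $\alpha_{ij}=0$ for $j\notin J_i$.

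**Assumption 3.** The nominal data satisfy Assumption 1, and every fixed entry of $A$ is zero and not subject to uncertainty. The half-widths lie in $\{0,\dots,N\}$ and are fixed before the perturbation. The analyst observes $\tilde y$ and the sign pattern of $\hat x$.

### 3.1. Inverse optimization models

Let $S$ be the support of $\hat x$, and let $s=|S|$. Half-widths outside $S$ do not affect any surplus at $\hat x$, so we seek those in $J_i\cap S$:
$$
\begin{aligned}
\text{RLO-IU-ER:}\quad\text{find}\quad & w\in\{-N,\dots,N\}^{J_i\cap S}\\
\text{subject to}\quad&\Big|\sum_{j\in S}a_{ij}\tilde y_j+b_i\tilde y_d-\sum_{j\in J_i\cap S}w_j\operatorname{sgn}(\hat x_j)\tilde y_j\Big|\le2(s+1)N\tau .
\end{aligned}\tag{7}
$$
This is NLO-ER in the variables $x_S$, with the nominal row as the prior and with the substitution
$$(n,N,\sigma,R,k)\ \longrightarrow\ (s,\,2N,\,\sigma/2,\,N,\,\min\{k,s\}).$$
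We say that *the precision conditions hold for* $(s,U)$ if, after this substitution, either (4) holds, or all entries are perturbed and (5) holds.

**Theorem 3.** *Let $1\le s\le n$. Suppose that Assumption 3 holds and that the precision conditions hold for $(s,U)$ with $U=m^{s+1}(2n)^s/\delta$. Then, with confidence $1-\delta$, the following is true at every vertex of (6) with $s$ nonzero coordinates. Model (7) is infeasible for each inactive constraint, and its unique solution for each active constraint is $w=(\alpha_{ij})_{j\in J_i\cap S}$. If $g=2^{\min\{k,s\}}$, the model can be solved in polynomial time.*

**Remark 3.** Replacing $\delta$ by $\delta/n$ covers all support sizes at once. The proof is unchanged if (6) also has constraints $x_j\ge0$.

**Proof.** For each $S$ of size $s$ and each $e\in\{\pm1\}^S$, consider the linear system
$$\sum_{j\in S}(a_{ij}-e_j\alpha_{ij})x_j\ge b_i,\quad\forall i\in I.\tag{8}$$
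Subtracting a fixed integer from a perturbed entry only moves its center. Thus (8) satisfies Assumption 1 with parameters $2N$ and $\sigma/2$. It is in range whenever the nominal data are. Its fixed entries are zero, so all of its bases are matched.

There are at most $(2n)^s$ such systems, each with at most $m^s$ bases. Apply Theorem 1 or Theorem 2 to each system with failure probability $\delta/(2n)^s$. With confidence $1-\delta$, all their basic solutions are $g$-separating.

Let $\hat x$ be a vertex of (6) with support $S$ and signs $e$. Near $\hat x$ in the subspace $\mathbb R^S$, the constraints of (6) coincide with (8). Hence $\hat x_S$ is a vertex of (8) with the same active constraints, and Proposition 1 applies. ∎

### 3.2. Numerical example

**Example 2 (RLO-IU-ER).** Keep $N$, $b$ and $\hat x$ from Example 1. Let the nominal rows be $(10,2)$, $(-1,9)$ and $(-22,-10)$, with all coefficients uncertain. The three constraints are active when $373\alpha_{i1}+1094\alpha_{i2}$ equals $1467$, $13381$ and $2213$, respectively.

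Up to multiples of $(1094,-373)$, the integer solutions are $(1,1)$, $(-451,166)$ and $(3,1)$. Hence constraint 2 is inactive, $\alpha_1=(1,1)$ and $\alpha_3=(3,1)$.

## 4. Robust linear optimization with cardinality constrained uncertainty

For an integer $\gamma$, let $\beta_i(x,\gamma)$ be the sum of the $\gamma$ largest numbers among $\alpha_{ij}|x_j|$, $j\in J_i$. Given budgets $\Gamma_i$, the forward problem is
$$\operatorname*{minimize}_x\ \ c^\top x\qquad\text{subject to}\quad a_i^\top x-\beta_i(x,\Gamma_i)\ge b_i,\quad\forall i\in I.\tag{9}$$

**Assumption 4.** Assumption 3 holds, with $\alpha_{ij}\ge1$ for $j\in J_i$. The budgets $\Gamma_i\in\{0,\dots,|J_i|\}$ are fixed before the perturbation.

### 4.1. Inverse optimization models

Chan and Kaw impute the budgets when the half-widths are known. In that case, an exact observation gives recovery by direct inspection.

**Proposition 3.** *Suppose that Assumption 4 holds and $W\ge md(m3^n)^n/\delta$. With probability at least $1-\delta$, the following is true at every vertex $\hat x$ of (9). Constraint $i$ is active if and only if $a_i^\top\hat x-b_i=\beta_i(\hat x,\gamma)$ for some $\gamma\in\{0,\dots,|J_i|\}$. The least such $\gamma$ is $\min\{\Gamma_i,|J_i\cap S|\}$.*

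**Proof.** Each robust constraint is equivalent to at most $3^n$ linear inequalities. The region obtained by deleting constraint $i$ therefore has at most $(m3^n)^n$ vertices, and it is independent of $b_i$. Its vertices include every vertex of (9) at which $i$ is inactive.

For each such vertex and each $\gamma$, the equation holds with probability at most $1/W$. A union bound gives the first claim. The second follows because $\beta_i(\hat x,\gamma)$ increases strictly until $\gamma=|J_i\cap S|$ and is constant afterwards. ∎

We next let both $\alpha$ and $\Gamma$ be unknown. Let $P_i$ index the $\min\{\Gamma_i,|J_i\cap S|\}$ largest terms $\alpha_{ij}|\hat x_j|$ with $j\in J_i\cap S$, breaking ties by index. These are the coefficients protected at $\hat x$. We call $\hat x$ *untied* if, for each active $i$, every term indexed by $P_i$ strictly exceeds every term indexed by $(J_i\cap S)\setminus P_i$.

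**Theorem 4.** *Let $1\le s\le n$. Suppose that Assumption 4 holds and that the precision conditions hold for $(s,U)$ with $U=m^{s+1}(2mn^3)^s/\delta$. Then, with confidence $1-\delta$, the following is true at every untied vertex of (9) with $s$ nonzero coordinates. Model (7) is infeasible for each inactive constraint, and its unique solution for each active constraint is*
$$w_j=\alpha_{ij}\ \text{ for } j\in P_i,\qquad w_j=0\ \text{ otherwise}.$$
*If $g=2^{\min\{k,s\}}$, the model can be solved in polynomial time.*

**Remark 4.** The solution reveals the protected coefficients and their half-widths. The size of its support is $\Gamma_i$, unless all of $J_i\cap S$ is protected. In that case, every budget $\Gamma_i\ge|J_i\cap S|$ gives the same surplus at $\hat x$.

**Proof.** For fixed $S$, consider the hyperplanes $\alpha_{ij}u_j=\alpha_{ij'}u_{j'}$ in $\mathbb R^S$, for $i\in I$ and distinct $j,j'\in J_i\cap S$. There are $h\le ms(s-1)/2$ of them, and they do not depend on the perturbation. Their arrangement has at most
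$$\sum_{\ell\le s}2^\ell\binom h\ell\le(2h+1)^s\le(ms^2)^s$$
faces. The face containing $(|\hat x_j|)_{j\in S}$ determines all the sets $P_i$. Hence, with $e$ denoting the signs of $\hat x_S$, the tuple $(S,e,P_1,\dots,P_m)$ ranges over a fixed family of size at most $(2mn^3)^s$.

For each tuple, form system (8) with $\alpha_{ij}$ replaced by zero outside $P_i$. As in Theorem 3, all basic solutions of all these systems are $g$-separating with confidence $1-\delta$.

Let $\hat x$ be an untied vertex. Its system has the same surpluses at $\hat x$ as (9). Because there are no ties, its active constraints also agree with those of (9) near $\hat x$ in $\mathbb R^S$. So $\hat x_S$ is a vertex of that system, and Proposition 1 applies. ∎

### 4.2. Numerical example

**Example 3 (unknown half-widths and budgets).** In Example 2, change the first nominal row to $(11,3)$, and let the budgets be unknown. The first equation becomes $373w_1+1094w_2=2188$, whose only solution in range is $(0,2)$. Thus $\Gamma_1=1$, and the protected coefficient is the second one, with $\alpha_{12}=2$. The third equation still gives $\alpha_3=(3,1)$, so $\Gamma_3=2$.

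## 5. Conclusion

For slightly perturbed data of finite but sufficient precision, one optimal vertex determines the active constraints of a linear optimization problem, and they can be recovered in polynomial time. The same is true of the uncertainty parameters that enter the active constraints of a robust problem. In the fully perturbed model, recovering $k$ unknowns per row takes an observation with about $k$ times as many digits as the data, and this is best possible.

The results have limits. They require an observation close to a true vertex, and our explicit bounds exceed ordinary floating-point accuracy. Theorem 2 leaves a range of precisions in which the rows are unique but we have no polynomial-time method. We have also not resolved the joint recovery of half-widths and budgets at tied vertices or for fractional budgets.

## Appendix A. Proofs of the lemmas

A perturbed entry $X$ satisfies $\Pr(X=u)=f(u)$, where $f$ is the convolution of a Gaussian density with the indicator of $[-\frac12,\frac12]$. The function $f$ is a unimodal density bounded by $1/W$. Comparing its sum along an arithmetic progression with its integral gives
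$$\Pr(X=u)\le\frac1W,\qquad\Pr(X\equiv u\bmod q)\le\frac1q+\frac1W .\tag{A.1}$$

**Proof of Lemma 1.** Let $A_t$ be the leading $t\times t$ block of $A'$, and let $\Delta_t=\det A_t$, with $\Delta_0=1$. We reveal the diagonal entry $a_{tt}$ at step $t\le n$, and reveal $b'$ at step $n+1$.

*Part (a).* For a nonzero rational $x$, let $\langle x\rangle$ be $|x|$ with all primes $p\le T$ removed from its numerator and denominator. This function is multiplicative. If $\Delta_n\neq0$, then $\mathbb Z^n/L$ has order $|\Delta_n|$, and $\Lambda/L$ is the sum of its Sylow subgroups for $p\le T$. Therefore
$$[\mathbb Z^n:\Lambda]=\langle\Delta_n\rangle .$$

Condition on the steps before $t$, and suppose $\Delta_{t-1}\ne0$. The Schur complement formula gives $\Delta_t/\Delta_{t-1}=a_{tt}-u/v$, where $u$ and $v\ge1$ are coprime integers that are already determined. By (A.1),
$$\Pr\big(|a_{tt}-u/v|<W/T\big)\le\frac{2W/T+1}{W}\le\frac3T .$$

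Suppose $va_{tt}-u$ has a $T$-smooth divisor above $G$. Multiplying its prime factors one at a time produces a $T$-smooth divisor $q\in(G,GT]$. Since $u$ and $v$ are coprime, the congruence $va_{tt}\equiv u\pmod q$ has at most one solution. Since $q\le W$, it holds with probability at most $2/q$.

To sum over $q$, we use Rankin's trick with $\theta=1/\log T\le1/4$. For a prime $p\le T$ we have $p^{\theta-1}\le\min\{e/p,\,2^{-3/4}\}$, and so $-\log(1-p^{\theta-1})\le2e/p$. Using $\sum_{p\le T}1/p\le\log T$,
$$\sum_{\substack{q>G\\ q\ T\text{-smooth}}}\frac1q\le G^{-\theta}\prod_{p\le T}(1-p^{\theta-1})^{-1}\le T^{-7}\,T^{2e}\le\frac1T .$$

Thus, except with conditional probability $5/T$, we have $|a_{tt}-u/v|\ge W/T$ and the $T$-smooth part of $va_{tt}-u$ is at most $G$. In that case $\Delta_t\ne0$ and $\langle\Delta_t/\Delta_{t-1}\rangle\ge W/(TG)$. Multiplying over $t$ shows that, except with probability $5n/T$, part (a) holds and all $\Delta_t$ are nonzero.

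*Part (b).* Let $M=(A',b')$. We show that $M$ is likely to have rank $n$ modulo every prime $p>T$.

Call a step $t\le n$ a *hit* for $p$ if $A_t$ and $A_{t-1}$ have the same rank modulo $p$. The corank rises by one at a hit and does not rise otherwise. In particular, a hit implies $p\mid\Delta_t$.

At a hit, the last row of $A_t$ lies in the span of the other rows modulo $p$, and deleting the last coordinate is injective on that span. So at most one residue of $a_{tt}$ produces a hit.

Call step $n+1$ a hit if, modulo $p$, the matrix $A'$ has corank one and $b'$ lies in its column space. This is one nontrivial linear congruence in $b'$. By (A.1), each of the $n+1$ steps is a hit with conditional probability at most $1/p+1/W$.

If $M$ has rank below $n$ modulo $p$, then at least two steps are hits for $p$. Fix a pair of steps $t<t'$, of which there are at most $n^2$.

- For primes $T<p\le W$, the probability that both steps are hits for some such prime is at most $\sum_{p>T}4/p^2\le4/T$.
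- For primes $p>W$, condition on the first $t$ steps, with $A_t$ in range and $\Delta_t\ne0$. Then $|\Delta_t|\le(nN)^n\le W^{2n}$, so at most $2n$ such primes divide $\Delta_t$. Step $t'$ is a hit for one of them with probability at most $4n/W\le4/T$.

Hence, after excluding a further probability of $8n^2/T$, the matrix $M$ has rank $n$ modulo every prime above $T$.

Finally, let $v\in\mathbb Z^n$ satisfy $v^\top(A')^{-1}b'\in\mathbb Z$. Write $v^\top(A')^{-1}=z^\top/q$ in lowest terms, so that $q$ is the order of $v$ in $\mathbb Z^n/L$. Then $z^\top M\equiv0\pmod q$. For each prime $p\mid q$, the vector $z$ is nonzero modulo $p$, so $M$ has rank below $n$ modulo $p$. Thus $p\le T$, and $v\in\Lambda$. ∎

**Proof of Lemma 2.** We may assume that $V$ is nonempty and that the claimed bound is below one. Then $N>K$, and $\varepsilon_v:=t/\|v\|\le1/2$ for all $v\in V$. Define
$$\rho=\sqrt d\,N,\qquad\eta=\frac{\sqrt{d\log(2N)}}W,\qquad\lambda=\eta\rho,\qquad\kappa=\frac{144\lambda}W,\qquad D_0=\sqrt{|V|\,\kappa^{1-n}} .$$
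Rows in range have norm at most $\rho$. The definitions give $W\ge1$, $\eta\le1/2$, $\lambda\ge1$ and $1/N\le\kappa\le K/(10N)$. They also give $D_0=\kappa^{-n}\sqrt{|V|\kappa^d}\le N^n$.

For a unit vector $z$, let $D(z)$ be the least $\theta\ge0$ for which $\theta z$ is within $\eta$ of a nonzero integer vector, or $\infty$ if there is none. This is a version of the least common denominator of Rudelson and Vershynin (2008).

*Step 1: a small ball estimate.* We claim that a row $r$ of $M$ and a fixed unit vector $z$ satisfy
$$\Pr(|r^\top z|\le h)\le\frac{8h}W\qquad\text{whenever}\quad h\ge\frac1{\min\{D(z),N^d\}} .\tag{A.2}$$

Let $\varphi(u)=\mathbb E\,e^{2\pi\mathrm i\,r^\top u}$. The Fourier transform of $f$ has modulus at most $e^{-2\pi^2W^2\xi^2}$ at $\xi$, so Poisson summation gives
$$|\varphi(u)|\le\sum_{p\in\mathbb Z^d}e^{-2\pi^2W^2\|u-p\|^2}.$$
For $|\theta|\le1/h$, the point $\theta z$ is at distance at least $\eta$ from every integer $p\ne0$. Moreover, for every $u$,
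$$\sum_{p\in\mathbb Z^d}e^{-\pi^2W^2\|u-p\|^2}\le\Big(1+\frac1{W\sqrt\pi}\Big)^d\le2^d .$$
The terms with $p\neq0$ therefore sum to at most $2^de^{-\pi^2W^2\eta^2}\le N^{-9d}\le h/W$. Hence
$$|\varphi(\theta z)|\le e^{-2\pi^2W^2\theta^2}+h/W\qquad\text{for }|\theta|\le 1/h .$$

The Fejér kernel
$$\Big(\frac{\sin(\pi x/h)}{\pi x/h}\Big)^2=h\int_{-1/h}^{1/h}(1-h|\theta|)\,e^{2\pi\mathrm i\theta x}\,d\theta$$
is nonnegative, and is at least $4/\pi^2$ for $|x|\le h/2$. Thus $r^\top z$ lies in any given interval of length $h$ with probability at most
$$\frac{\pi^2}4\Big(\frac h{\sqrt{2\pi}\,W}+\frac hW\Big)\le\frac{4h}W .$$
Two such intervals cover $[-h,h]$, which proves (A.2).

*Step 2: approximate kernel vectors have large denominators.* Let $\mathcal E$ be the event that $M$ is in range and some unit vector $z$ satisfies
$$D(z)\le D_0,\qquad\|Mz\|_\infty\le\lambda/D(z).$$
For each integer vector $p\ne0$, let $Z_p$ be the set of unit vectors $z$ with $D(z)\le D_0$ and $\|D(z)z-p\|\le\eta$. Fix a representative $z_p$ of each nonempty $Z_p$. Then $\|p\|_\infty\le2D(z_p)\le2D_0$.

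If $z\in Z_p$ witnesses $\mathcal E$, then $\|D(z)z-D(z_p)z_p\|\le2\eta$. It follows that
$$\|Mz_p\|_\infty\le\frac{\lambda+2\eta\rho}{D(z_p)}=\frac{3\lambda}{D(z_p)} .$$
By (A.2) and the independence of the rows, this has probability at most $\big(48\lambda/(W\|p\|_\infty)\big)^n$. At most $2d(3\ell)^n$ integer vectors have $\|p\|_\infty=\ell$. Summing over $1\le\ell\le2D_0$ gives
$$\Pr(\mathcal E)\le4dD_0\kappa^n .\tag{A.3}$$

*Step 3: exchanging a row for $v$.* For $v\in V$ and $i\le n$, choose a unit vector $z_{v,i}$ orthogonal to $v$ and to all rows of $M$ other than $r_i$. Make this choice a function of those vectors alone, so that it is independent of $r_i$. Let
$$h_v=2n\rho\,\varepsilon_v+\lambda/D_0 .$$

Suppose that the event in the lemma occurs for $v$, and that $\mathcal E$ does not occur. Since $M$ has rank $n$, we can write
$$\frac v{\|v\|}=\sum_i\pi_ir_i+\varepsilon y,\qquad|\varepsilon|\le\varepsilon_v\le\frac12 .$$
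The sum has norm at least $1/2$, so some $i$ has $|\pi_i|\ge1/(2n\rho)$. Taking the inner product with $z=z_{v,i}$ gives
$$\|Mz\|_\infty=|r_i^\top z|\le2n\rho\,\varepsilon_v\le h_v .$$
Because $\mathcal E$ does not occur, either $D(z)>D_0$ or $h_v>\lambda/D(z)$. In both cases $h_v\ge1/D(z)$.

Thus some pair $(v,i)$ satisfies both $h_v\ge1/D(z_{v,i})$ and $|r_i^\top z_{v,i}|\le h_v$. The first condition does not involve $r_i$, and $h_v\ge1/D_0\ge N^{-d}$. Conditioning on the other rows and applying (A.2), each pair has probability at most $8h_v/W$.

Together with (A.3), this bounds the probability in the lemma by
$$\frac{16n^2\sqrt d}\sigma\sum_{v\in V}\varepsilon_v+\frac{n|V|\kappa}{18D_0}+4dD_0\kappa^n\ \le\ K\sum_{v\in V}\varepsilon_v+5d\sqrt{|V|\kappa^d}.$$
Finally, $25d^2\le10^d$ for $d\ge2$, and $10\kappa\le K/N$. The last term is therefore at most $\sqrt{|V|(K/N)^d}$. ∎
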